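# Exact bandwidth limit for constant-velocity tracking by well-damped ADRC under monotone friction and input lag

Claude

*Autonomous unpublished manuscript*

**Abstract.** A second-order mechanical system with friction and a constant load is driven through an unmodelled first-order lag by a linear active disturbance rejection controller. We ask whether friction, however steep, can reduce the set of feasible observer bandwidths. For references of constant velocity the answer is negative, provided that the design poles are real or, more generally, satisfy four coefficient inequalities. The tracking errors then converge globally for every friction law with a convex potential, Coulomb friction included, if and only if the lag is below an explicit threshold. This threshold is the stability limit of the frictionless loop. The result does not extend to reversing references. Even without a lag, and for every stable tuning, steep friction compensated exactly along the reference makes the tracking of some slow sinusoids unstable. In the same lag-free setting, exact compensation at the velocity estimate gives global convergence for every smooth reference of bounded velocity.

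## 1 Introduction

Active disturbance rejection control (ADRC) estimates the unknown part of a plant with an extended state observer and cancels it by feedback [9, 10]. In a mechanical drive two effects interfere with this cancellation. The commanded force is produced with a lag, and friction changes almost discontinuously near zero velocity.

Patelski and Pazderski [14] studied ADRC with first-order input dynamics and applied it to a telescope mount. They gave a sufficient condition of practical stability and observed that the lag restricts the observer bandwidth. Their stability margin decreases with the bounds on the partial derivatives of the plant nonlinearities. For fixed gains it is therefore lost when friction is steep enough, and Coulomb friction is excluded. Yet the friction model in their experiments has slope up to 500. It is natural to ask whether this dependence on the slope is real. Does steep friction shrink the set of feasible bandwidths?

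Dissipativity alone does not answer the question, because a loop with integral action is not passive from force to velocity. The closest results concern ideal PID control, with measured velocity and no lag. Armstrong and Amin [2] excluded stick-slip cycles under Coulomb friction. Bisoffi, Da Lio, Teel and Zaccarian [5] proved global asymptotic stability whenever the frictionless loop is stable; see also [16]. Recently Zhao, Zhu and Guo [18] showed that one linear test decides global PID regulation for a large class of smooth nonlinear plants. These loops have order three per axis. This is the last order in which the Kalman conjecture holds, that is, in which stability for all linear gains in an interval implies stability for all nonlinearities with slopes in that interval. From order four on the conjecture is false [3, 4, 8]. The ADRC loop with a lag has order six. For ADRC with Stribeck friction, limit cycles have been computed numerically by Piao et al. [15]. We know of no exact global criterion for this loop.

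The main result of this paper is such a criterion for references of constant velocity, which include set points. For a class of well-damped tunings, the frictionless loop decides global convergence for all monotone friction laws with a convex potential, right up to its stability boundary. The class contains every tuning with real poles and both experimental tunings of [14]. The proof uses a non-causal multiplier of the kind introduced by Brockett and Willems, O'Shea, and Zames and Falb [6, 13, 17]. That technique is classical. The new step is the proof that a suitable multiplier exists for every lag at which the linear loop is stable. We also show that neither the restriction on the tuning nor the restriction on the reference can simply be removed.

Section 2 describes the control system and contains the stability analysis. Section 3 evaluates the criterion for the gains of [14] and gives a counterexample outside the admitted class. Conclusions are drawn in Section 4, and the algebraic part of the proof is placed in the Appendix.

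## 2 Controller, observer and friction

### 2.1 Dynamics of a cascade system with friction

The plant is

$$\dot x_1=x_2,\qquad \dot x_2=Bu+h+q,\qquad T\dot u=-u+v, \tag{1}$$

where $x_1,x_2,u,v\in\mathbb R^n$ and $B$ is a known non-singular matrix. The scalar lag $T\ge0$ is not used by the controller, and $T=0$ means $u=v$. Only $x_1$ is measured.

**Assumption 1.** The load $q$ is constant, and the friction term satisfies $h\in-\partial\Psi(x_2)$ for a convex function $\Psi:\mathbb R^n\to\mathbb R$.

For $n=1$ this admits every non-decreasing friction characteristic, with its jumps filled in. Examples are Coulomb, viscous and quadratic friction, and the model $h=-f_c\tanh(f_tx_2)$ of [14], taken with the dissipative sign. No bound on the slope or growth is imposed. The Stribeck effect is not covered.

Solutions are absolutely continuous and satisfy the inclusion almost everywhere. The map $\partial\Psi$ is upper semicontinuous with non-empty compact convex values. Hence the closed-loop solutions below exist locally and can be continued while they remain bounded [7].

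### 2.2 Control system

We use the feedback and the observer of [14]:

$$v=B^{-1}\big(K_p(x_d-\hat z_1)+K_d(\dot x_d-\hat z_2)+\ddot x_d-h_u-\hat z_3\big), \tag{2}$$

$$\dot{\hat z}_1=\hat z_2+K_1\tilde z_1,\qquad \dot{\hat z}_2=\hat z_3+h_u+Bv+K_2\tilde z_1,\qquad \dot{\hat z}_3=K_3\tilde z_1 . \tag{3}$$

Here $x_d$ is the reference, $\tilde z_1=x_1-\hat z_1$, and $h_u$ is a friction compensation term. Throughout the paper the gains are positive scalars with $K_1K_2>K_3$. Decoupled axes with different gains and lags are covered by taking $n=1$ for each axis.

The design polynomial

$$P(s)=(s^2+K_ds+K_p)(s^3+K_1s^2+K_2s+K_3)=s^5+a_1s^4+a_2s^3+a_3s^2+a_4s+a_5$$

is Hurwitz. We split it as $P=s^3D+N$ and define

$$D=s^2+a_1s+a_2,\quad N=a_3s^2+a_4s+a_5,\quad E=(1+Ts)D,\quad \chi_T=s^3E+N. \tag{4}$$

Let $e_1=x_d-x_1$, $e_2=\dot x_d-x_2$, $\hat e_1=x_d-\hat z_1$ and $\hat e_2=\dot x_d-\hat z_2$. Then $\tilde z_1=\hat e_1-e_1$, and (2) and (3) give

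$$\dot{\hat e}_1=\hat e_2-K_1\tilde z_1,\qquad \dot{\hat e}_2=-K_p\hat e_1-K_d\hat e_2-K_2\tilde z_1 . \tag{5}$$

### 2.3 Stability analysis for a constant reference velocity

**Assumption 2.** The velocity $\dot x_d$ and the term $h_u$ are constant.

This covers $h_u=0$, as well as any friction model, correct or not, evaluated at $\dot x_d$.

Fix $\gamma\in\partial\Psi(\dot x_d)$ and put

$$\psi(e_2)=\Psi(\dot x_d-e_2)-\Psi(\dot x_d)+\gamma^\top e_2,\qquad f=h+\gamma .$$

The function $\psi$ is convex and non-negative, $\psi(0)=0$, and $f\in\partial\psi(e_2)$. With $\bar u=Bu+q-\gamma$ and $\bar z=\hat z_3+h_u-q+\gamma$, the closed loop consists of (5) and

$$\dot e_1=e_2,\quad \dot e_2=-\bar u-f,\quad \dot{\bar z}=K_3\tilde z_1,\quad T\dot{\bar u}=-\bar u+K_p\hat e_1+K_d\hat e_2-\bar z .$$

For the state $\zeta=(e_1,e_2,\hat e_1,\hat e_2,\bar z,\bar u)$, from which $\bar u$ is eliminated if $T=0$, we write this as

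$$\dot\zeta=A_T\zeta-Cf,\qquad e_2=C^\top\zeta,\qquad f\in\partial\psi(e_2). \tag{6}$$

On each axis the block $(\hat e_1,\hat e_2,\bar z)$, driven by $e_1$, has characteristic polynomial $sD$. For zero initial conditions it gives

$$\tilde z_1=-\frac{s^2+K_ds+K_p}{D}\,e_1,\qquad K_p\hat e_1+K_d\hat e_2-\bar z=\frac{N}{sD}\,e_1 . \tag{7}$$

Consequently the eigenvalues of $A_T$ are the roots of $\chi_T$, and the forced response of (6) is

$$e_1=-\frac{sE}{\chi_T}f,\qquad e_2=-\frac{s^2E}{\chi_T}f . \tag{8}$$

We call a tuning *well damped* if it meets the following condition.

**Assumption 3.** The coefficients of $P$ satisfy

$$a_1^2\ge\tfrac73a_2,\qquad a_2^2\ge2a_1a_3,\qquad a_3^2\ge2a_2a_4,\qquad a_4^2\ge\tfrac73a_3a_5 .$$

The ratios $a_k^2/(a_{k-1}a_{k+1})$, with $a_0=1$, are classical measures of damping [12]. If all roots of $P$ are real, Newton's inequalities [11] bound them from below by $\frac52,2,2,\frac52$. Assumption 3 then holds, whatever the relation between the controller and observer bandwidths.

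Two properties of the linear part are derived from Assumption 3 in the Appendix.

**P1.** The cubic equation

$$X^3+(a_1^2-2a_2)X^2+(a_2^2-a_1a_3+a_4)X=a_2a_4-a_1a_5 \tag{9}$$

has exactly one positive root $X_*$, and

$$T^*:=\frac{a_2X_*-a_4-X_*^2}{a_1X_*^2} \tag{10}$$

is positive. The polynomial $\chi_T$ is Hurwitz for $0\le T<T^*$. It has non-zero imaginary roots for $T=T^*$, and a root with positive real part for $T>T^*$.

**P2.** For every $T\in[0,T^*)$ there are $\alpha,\beta,c>0$ such that the stable proper function

$$H(s)=\frac{s(1+\alpha s)(1+\beta s)E(s)}{\chi_T(s)}$$

satisfies

$$\operatorname{Re}H(j\nu)\ge\frac{c\,\nu^2}{1+\nu^2}\qquad\text{for all }\nu\in\mathbb R. \tag{11}$$

Let $T<T^*$ and consider a solution of (6) on its maximal interval. Introduce signals $\varphi$ and $w$ by

$$\alpha\dot\varphi+\varphi=f,\quad\varphi(0)=0,\qquad w=e_2+\beta\dot e_2 .$$

We estimate $\int\dot\varphi^\top w$ from below using the friction law, and from above using the linear dynamics.

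*Friction.* Define $V_1$ and $V_2$ by

$$\alpha\dot V_1+V_1=f^\top e_2-\psi(e_2),\quad V_1(0)=0,\qquad V_2=V_1+\psi(e_2)-\varphi^\top e_2 .$$

For every fixed $z\in\mathbb R^n$ the subgradient inequality gives $f^\top e_2-\psi(e_2)\ge f^\top z-\psi(z)$. Passing both sides through the filter $1/(1+\alpha s)$, whose kernel is positive, and using $\psi\ge0$, we obtain

$$V_1(t)\ge\varphi(t)^\top z-\psi(z).$$

The choices $z=0$ and $z=e_2(t)$ show that $V_1\ge0$ and $V_2\ge0$.

The function $t'\mapsto\psi(e_2(t'))-f(t)^\top e_2(t')$ has a minimum at $t'=t$. Therefore $\frac{d}{dt}\psi(e_2)=f^\top\dot e_2$ almost everywhere. Direct computation now yields

$$\dot\varphi^\top e_2=\dot V_1+\frac{V_2}{\alpha},\qquad \alpha\,\dot\varphi^\top\dot e_2=\dot V_2+\frac{V_2}{\alpha}.$$

Hence $\dot\varphi^\top w\ge\frac{d}{dt}\big(V_1+\frac\beta\alpha V_2\big)$, and

$$\int_0^t\dot\varphi^\top w\ge-\frac\beta\alpha\,\psi(e_2(0)). \tag{12}$$

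*Linear dynamics.* By (8), $w=-H\dot\varphi+w_0$, where $w_0(t)=C^\top(I+\beta A_T)e^{A_Tt}\zeta(0)$ decays exponentially. Let $\xi=\frac{s}{s+1}\dot\varphi$, with zero initial filter state, and let $\|\cdot\|_t$ be the norm of $L^2(0,t)$. Apply Parseval's identity to $\dot\varphi$ truncated at $t$. Inequality (11) and causality give

$$\int_0^t\dot\varphi^\top H\dot\varphi\ge c\|\xi\|_t^2 .$$

Moreover $\dot\varphi(t')=\xi(t')+\int_0^{t'}\xi$, and for $t'\le t$ the integral is at most $\sqrt{t'}\,\|\xi\|_t$ in norm. Thus $\big|\int_0^t\dot\varphi^\top w_0\big|\le c_1|\zeta(0)|\,\|\xi\|_t$, with $c_1$ independent of $t$. Together with (12) this gives

$$c\|\xi\|_t^2\le\frac\beta\alpha\psi(e_2(0))+c_1|\zeta(0)|\,\|\xi\|_t ,$$

so $\|\xi\|_t$ is bounded uniformly in $t$.

*Convergence.* Up to an exponentially decaying free response,

$$e_2=-\frac{(s+1)(1+\alpha s)E}{\chi_T}\,\xi .$$

This transfer function is stable and strictly proper. Therefore

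$$\sup_t|e_2(t)|\le c_2\Big(|\zeta(0)|+\sqrt{\psi(e_2(0))}\Big), \tag{13}$$

where $c_2$ depends only on the gains and on $T$. Since $\partial\psi$ is locally bounded, $f$ is bounded. Since $A_T$ is Hurwitz, $\zeta$ is bounded and the solution exists for all $t\ge0$. Now $\xi\in L^2(0,\infty)$ implies $e_2,\dot e_2\in L^2(0,\infty)$, and so $e_2\to0$.

By (8), the forced part of $\int_0^te_1$ is $-(E/\chi_T)f$. This integral is therefore bounded by a constant $M$. For every $L>0$,

$$Le_1(t)=\int_t^{t+L}e_1(t')\,dt'-\int_t^{t+L}(t+L-t')\,e_2(t')\,dt' .$$

It follows that $\limsup|e_1|\le2M/L$, and hence $e_1\to0$.

*Larger lags.* Let $T\ge T^*$, and let $s_0\ne0$ be a root of $\chi_T$ with $\operatorname{Re}s_0\ge0$. A corresponding eigenvector of $A_T$ has $e_1\ne0$, because otherwise $s_0$ would be a root of $sE$. Thus the frictionless loop has a solution whose error does not tend to zero.

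For $T>T^*$ take $\operatorname{Re}s_0>0$ and a left eigenvector $l^*$. Then

$$\frac{d}{dt}\,l^*\zeta=s_0\,l^*\zeta-l^*Cf .$$

If the friction law is bounded and $|l^*\zeta(0)|$ is large, then $\zeta$ grows exponentially. A bounded $e_1$ would allow only polynomial growth of the other states, so $e_1$ is unbounded.

This proves the main result.

**Proposition 1.** *Consider system (1)–(3) under Assumptions 1–3, and let $T^*$ be given by (9) and (10).*

1. *If $0\le T<T^*$, then for every admissible friction law, load and initial state, all solutions exist on $[0,\infty)$, $\zeta$ is bounded, and $e_1(t)\to0$, $e_2(t)\to0$.*
2. *If $T\ge T^*$, convergence fails for some initial states when $h=0$.*
3. *If $T>T^*$, then for every bounded friction law some initial states give an unbounded position error.*

**Remark 1.** In [14] the gains are scaled as $K_i=\omega^i\bar K_i$, $K_d=\kappa\omega\bar K_d$ and $K_p=(\kappa\omega)^2\bar K_p$. For fixed $\kappa$, Assumption 3 does not depend on $\omega$, and $T^*=\bar T/\omega$, where $\bar T$ is the value of (10) at $\omega=1$. For $T>0$ the bandwidths that give global convergence under all admissible friction laws thus form exactly the interval

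$$0<\omega<\bar T/T .$$

Friction imposes no lower bound on $\omega$ and does not reduce the upper one.

**Remark 2.** For a continuous friction law, (13) and $e_2\to0$ make $f$ small for small initial states and force $f\to0$. The origin of (6) is then globally asymptotically stable. In particular, for $n=1$ and $T>0$ these sixth-order loops satisfy the Kalman conjecture for slopes in $[0,\infty)$.

### 2.4 Stability analysis for a reversing reference

When $\dot x_d$ varies, it matters whether the friction model is evaluated at $\dot x_d$ or at $\hat z_2$. Both choices were tried in [14]. We compare them in the ideal case, with $T=0$, a constant load and an exact model. Assumption 3 is not needed in this subsection.

First let $n=1$, $h(x_2)=-f_c\tanh(f_tx_2)$ with $f_c,f_t>0$, and $h_u=h(\dot x_d)$. With $\bar z=\hat z_3-q$, the errors satisfy $\dot\zeta=A_0\zeta-Cf$, where $f=h(\dot x_d-e_2)-h(\dot x_d)$. Exact tracking, $\zeta=0$, is a solution. Its variational equation is

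$$\dot\zeta=\big(A_0-\sigma(t)CC^\top\big)\zeta,\qquad \sigma(t)=\frac{S}{\cosh^2(f_t\dot x_d(t))},\qquad S=f_cf_t . \tag{14}$$

For $L,\ell>0$ and $S>1$ choose

$$\Omega=\frac{\pi}{L+\ell},\qquad \dot x_d(t)=\frac{\ln S}{2f_t}\,\frac{\sin\Omega t}{\sin(\Omega L/2)} .$$

Then $\sigma$ has period $L+\ell$, and

$$S^{1-m(t)}\le\sigma(t)\le4S^{1-m(t)},\qquad m(t)=\frac{|\sin\Omega t|}{\sin(\Omega L/2)} .$$

Let $S\to\infty$. On $(-L/2,L/2)$ we have $\sigma\to\infty$ locally uniformly. On $(L/2,L/2+\ell)$ we have $\sigma\le4$ and $\sigma\to0$, so $\sigma\to0$ in $L^1$ there.

Since $\sigma\ge0$, solutions of (14) are bounded over one period uniformly in $S$. From $\dot e_2=-\sigma e_2+O(1)$ we get $e_2(t)\to0$ for $t\in(-L/2,L/2)$. The same holds at $t=L/2$, because the rate of increase of $|e_2|$ is bounded uniformly in $S$. Put $\Pi=I-CC^\top$. Variation of constants and dominated convergence show that the monodromy matrix of (14) at $t=-L/2$ tends to

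$$M_\infty=e^{A_0\ell}\,e^{\Pi A_0\Pi L}\,\Pi .$$

The middle factor describes the controller with $e_1$ held constant. In that motion $\tilde z_1\to-K_pe_1/a_2$ exponentially, by (7). Hence $\bar z$ grows at the asymptotic rate $-a_5e_1/a_2$, while the other states remain bounded. Therefore, as $L\to\infty$ with $\ell$ fixed,

$$\operatorname{tr}M_\infty=-\frac{a_5}{a_2}\,L\,\big(e^{A_0\ell}\big)_{15}+O(1).$$

The entry $(e^{A_0\ell})_{15}$, which maps $\bar z$ to $e_1$, equals $\ell^2/2+O(\ell^3)$. Fix $\ell$ such that it is non-zero. For every large $L$ we then have $|\operatorname{tr}M_\infty|>5$. For large $S$ the five-dimensional system (14) thus has a Floquet multiplier outside the closed unit disc. The linearisation theorem for periodic systems gives the following conclusion.

**Proposition 2.** *Let $n=1$, $T=0$, $q$ be constant, $h(x_2)=-f_c\tanh(f_tx_2)$ and $h_u=h(\dot x_d)$. Take any positive gains with $K_1K_2>K_3$. For every sufficiently small $\Omega>0$ there is $S_0$ such that, whenever $f_cf_t\ge S_0$, exact tracking of some sinusoid of frequency $\Omega$ is an unstable solution.*

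Next let $n$ be arbitrary, $h=-\nabla\Psi$ with $\Psi$ convex and continuously differentiable, and $h_u=h(\hat z_2)$. The errors $\tilde z_2=x_2-\hat z_2$ and $\tilde z_3=q-\hat z_3$ obey

$$\dot{\tilde z}_1=\tilde z_2-K_1\tilde z_1,\qquad \dot{\tilde z}_2=\tilde z_3-K_2\tilde z_1+h(x_2)-h(\hat z_2),\qquad \dot{\tilde z}_3=-K_3\tilde z_1 .$$

Monotonicity can be used here as in the observers of Arcak and Kokotović [1]. The positive definite function

$$V=\frac12\Big(K_2-\frac{K_3}{K_1}\Big)|\tilde z_1|^2+\frac12|\tilde z_2|^2+\frac{K_1}{2K_3}\Big|\tilde z_3-\frac{K_3}{K_1}\tilde z_1\Big|^2$$

satisfies

$$\dot V=-(K_1K_2-K_3)|\tilde z_1|^2+\tilde z_2^\top\big(h(x_2)-h(\hat z_2)\big)\le-(K_1K_2-K_3)|\tilde z_1|^2 .$$

So the observation errors are bounded and $\tilde z_1\in L^2$, whence $\tilde z_1\to0$. By (5), $\hat e_1$ and $\hat e_2$ tend to zero. If $\dot x_d$ is bounded, then so are $\hat z_2$, $x_2$ and $\ddot{\tilde z}_1$. Barbalat's lemma gives $\dot{\tilde z}_1\to0$, and thus $\tilde z_2\to0$. Since $e_i=\hat e_i-\tilde z_i$, we obtain the last result.

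**Proposition 3.** *Let $T=0$, let Assumption 1 hold with $\Psi\in C^1$, and let $h_u=h(\hat z_2)$. For any positive gains with $K_1K_2>K_3$, any $C^2$ reference of bounded velocity and any initial state, $e_1(t)\to0$ and $e_2(t)\to0$.*

**Remark 3.** In the experiments of [14], compensation at the estimate performed worse than compensation at the reference. This does not contradict Propositions 2 and 3, which assume no lag, no noise and an exact friction model.

## 3 Numerical examples

The table evaluates Assumption 3 and formulas (9) and (10) for the three sets of gains reported in [14]. All values are rounded.

| Gains | $a_1^2/a_2$ | $a_2^2/(a_1a_3)$ | $a_3^2/(a_2a_4)$ | $a_4^2/(a_3a_5)$ | $X_*$ | $T^*$ |
|---|---|---|---|---|---|---|
| Simulation, $\kappa=0.01$ | 2.98 | 2.92 | 18.1 | 3.89 | $0.00995\,\omega^2$ | $33.6/\omega$ |
| Horizontal axis | 2.50 | 2.57 | 8.57 | 2.49 | 6640 | 26.0 ms |
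| Vertical axis | 2.42 | 2.24 | 2.80 | 2.35 | 1304 | 25.6 ms |

Assumption 3 holds in each case, although the last two tunings have complex poles. Within model (1), each telescope axis therefore tracks any constant velocity under any monotone friction if its lag is at most 25 ms.

Some assumption on the tuning is necessary, even without a lag. Take $T=0$ and

$$(K_1,K_2,K_3,K_p,K_d)=(10,3,20,4,1).$$

The frictionless loop is stable, since $K_1K_2>K_3$. With viscous friction $h=-x_2$ and $h_u=0$, the characteristic polynomial is

$$P+s^2D=s^5+12s^4+28s^3+80s^2+32s+80 .$$

The first column of its Routh array is approximately $1,\ 12,\ 21.33,\ 65.75,\ -0.62,\ 80$, so the loop is unstable. In an ideal PID loop, by contrast, viscous friction only adds to the derivative gain and cannot destroy stability.

## 4 Conclusions

For well-damped tunings, constant loads and constant reference velocity, the bandwidth limit of ADRC with a first-order input lag is the same for the whole class of friction laws in Assumption 1 as for the frictionless plant. It is found by solving one cubic equation. At velocity reversals the slope of the friction law does matter, and it can destabilise tracking even when friction is compensated exactly along the reference.

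The constants in Assumption 3 are not claimed to be optimal. The exact set of tunings for which Proposition 1 holds remains open, as does the robustness of Proposition 3 to a positive lag.

## A Appendix

### A.1 Scaled polynomials

Assumption 3 and properties P1 and P2 are invariant under a change of time scale, so we may take $a_3=a_4$. After dividing $D$, $N$, $E$ and $\chi_T$ by $a_2$,

$$D=1+\delta s+\eta s^2,\qquad N=g(s^2+s+\lambda),$$

with positive $\delta,\eta,g,\lambda$. Put $\rho=g\delta$, $\mu=g\eta$, $\theta=\rho-\mu$ and $d=\delta^2-2\eta$. Assumption 3 reads

$$\eta\le\tfrac37\delta^2,\qquad\rho\le\tfrac12,\qquad g\ge2,\qquad\lambda\le\tfrac37 .$$

It implies

$$\delta\le\tfrac14,\qquad\mu\le\tfrac{3}{28}\rho\le\tfrac{3}{56},\qquad\tfrac{25}{28}\rho\le\theta\le\tfrac12-\mu,\qquad\tfrac17\delta^2\le d\le\delta^2 . \tag{15}$$

With $X=\nu^2$, define real polynomials $R_T$ and $J_T$ by

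$$\chi_T(j\nu)E(-j\nu)=R_T(X)-j\nu J_T(X). \tag{16}$$

Set

$$b=1-\delta-T,\qquad\tau=\lambda^{-1}-1+b,\qquad p=gb+\lambda(\mu+T\rho),\qquad r=\mu+T\theta .$$

Expansion of (16) gives

$$\begin{aligned}R_T&=g\lambda-pX+rX^2=R_0+TX(g-\lambda\rho+\theta X),\\ J_0&=-(g-\lambda\rho)+(1-\theta)X+dX^2+\eta^2X^3,\\ J_T&=J_0+TR_0+T^2X^2(1+dX+\eta^2X^2).\end{aligned} \tag{17}$$

In particular,

$$J_T(0)=-\tau g\lambda,\qquad J_T=TR_T+(1+T^2X)J_0 . \tag{18}$$

### A.2 Computation of $T^*$

The polynomial $J_0$ is negative at zero and increases to infinity on $[0,\infty)$. It has one positive root $X_*$, and in the original coefficients $J_0=0$ is equation (9).

Since $\chi_T(0)>0$ and $E$ has no imaginary roots, (16) and (18) show that $\chi_T$ has an imaginary root exactly when $R_T(X_*)=0$. By (17), $R_T(X_*)$ is strictly increasing in $T$. There is therefore at most one such $T$.

For small $T>0$, five roots of $\chi_T$ are close to those of $P$ and the sixth is asymptotic to $-1/T$. So $\chi_T$ is Hurwitz. As $T\to\infty$, four roots are asymptotic to the solutions of $Ts^4=-g\lambda$, and two of these have positive real parts.

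By continuity of the roots there is exactly one crossing value $T^*>0$. Below it $\chi_T$ is Hurwitz, and above it $\chi_T$ has roots with positive real parts. In the original coefficients, the imaginary part of $\chi_{T^*}(j\sqrt{X_*})=0$ reads

$$(1+T^*a_1)X_*^2-a_2X_*+a_4=0,$$

which is (10). This proves P1, and also

$$R_T(X_*)<0\qquad\text{for }0\le T<T^*. \tag{19}$$

### A.3 Auxiliary bounds

From now on $T\in[0,T^*)$ is fixed, $R=R_T$ and $J=J_T$.

*Location of $X_*$.* For $Y=g+\rho=g(1+\delta)$,

$$J_0(Y)=\rho\big[1+\lambda-g+\rho(2\delta+\delta^2)\big]+\eta Y\big(g-2Y+\eta Y^2\big).$$

The square bracket is at most $-\frac47+\frac9{32}<0$. The last term is negative because $\eta Y^2<1$. Hence

$$X_*>g+\rho\ge2+\rho . \tag{20}$$

*Bounds on $\tau$.* Inequality (19) means

$$p>g\lambda/X_*+rX_* . \tag{21}$$

By (15), $\mu+T\rho\le\frac{28}{25}r$. Therefore

$$b>\frac{\lambda}{X_*}+\frac{rX_*}{g}-\frac{28}{25}\,\frac{\lambda r}{g}>\frac{\lambda}{X_*}. \tag{22}$$

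Thus $0<b<1$, $T<1$ and $T\rho\le r\le\rho$. The expression $\lambda^{-1}-1+\lambda/X_*$ decreases on $0<\lambda\le\frac37$, so $\tau>\frac43+\frac{3}{7X_*}$. Consequently

$$\tau^2X_*>\tfrac{16}{9}X_*+\tfrac87>4 . \tag{23}$$

Let $k=\sqrt{\lambda r/g}$. Then $k^2\le\frac3{28}<\frac19$. The arithmetic–geometric mean inequality applied in (22) gives $b>2k-\frac{28}{25}k^2>\frac85k$. It follows that

$$3\tau-4\ge3b>\tfrac{24}5k,\qquad \lambda\tau=1-\lambda(1-b)>\tfrac47\big(1+\tfrac65k\big).$$

On $(0,\frac13]$ the function $(1+\frac65k)^2/k$ decreases to $\frac{147}{25}$. Hence $(\lambda\tau)^2(3\tau-4)>\frac{1152}{125}k^2>9k^2$, that is,

$$g\lambda\tau^2(3\tau-4)>9r . \tag{24}$$

*A bound on $r$.* We claim that

$$(1-\theta)(1+T^2X)\ge3r\qquad\text{for }X\ge X_* . \tag{25}$$

The difference of the two sides is $(1-\theta)XT^2-3\theta T+(1-\theta-3\mu)$, a quadratic in $T$. By (20), $X\ge5\theta$. Using (15),

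$$4X(1-\theta)(1-\theta-3\mu)\ge5\theta(1-2\mu-8\mu^2)\ge\tfrac92\theta(1-2\mu)\ge9\theta^2 .$$

The discriminant is thus non-positive, which proves (25).

### A.4 Construction of the multiplier

The coefficients of $X^2$, $X^3$ and $X^4$ in $J$ are

$$j_2=d+T\mu+T^2,\qquad j_3=\eta^2+T^2d,\qquad j_4=T^2\eta^2 .$$

So $J$ is convex on $[0,\infty)$, negative at zero and tends to infinity. It has exactly one positive root $X_0$.

If $T=0$, then $X_0=X_*$. If $T>0$, then (18) and (19) give $J(X_*)<0$, so $X_0>X_*$. In that case $TR(X_0)=-(1+T^2X_0)J_0(X_0)<0$. In both cases,

$$X_0\ge X_*,\qquad R(X_0)<0 . \tag{26}$$

Put $y_a=\frac43\delta^2\le\frac1{12}$ and $y_b=\frac14\tau^2>\frac49$. For $y\in[y_a,y_b]$ define

$$F_y(X)=\frac{(yX-1)J(X)-\tau R(X)}{X}.$$

This is a polynomial, by (18). We show that for some $y$ it is positive on the whole of $[0,\infty)$.

*Step 1: $F_y$ is convex on $[0,\infty)$ and $F_y(X_0)>0$.* By (15), $y>d$ and $\eta^2\le\frac97\delta^2d<yd$. The coefficients of $X^2$, $X^3$ and $X^4$ in $F_y$ are

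$$\begin{aligned}yj_2-j_3&=(yd-\eta^2)+yT\mu+T^2(y-d)>0,\\ yj_3-j_4&=y\eta^2+T^2(yd-\eta^2)>0,\\ yj_4&\ge0 .\end{aligned}$$

So $F_y$ is convex and tends to infinity uniformly in $y\in[y_a,y_b]$. Positivity at $X_0$ follows from (26).

*Step 2: $F_{y_b}>0$ on $[X_0,\infty)$.* On this interval $J\ge0$, and $y_bX>1$ by (23). The claim is immediate where $R(X)<0$.

Where $R(X)\ge0$ we have $X>X_*$. Since $J_0'\ge1-\theta$, relations (18) and (25) give $J(X)\ge3r(X-X_*)$. By (19),

$$R(X)=(X-X_*)\Big(rX-\frac{g\lambda}{X_*}\Big)+\frac{X}{X_*}R(X_*)<(X-X_*)\Big(rX-\frac{g\lambda}{X}\Big).$$

Therefore

$$\frac{XF_{y_b}(X)}{X-X_*}>\frac{r\tau(3\tau-4)}4X+\frac{\tau g\lambda}{X}-3r\ge\tau\sqrt{rg\lambda(3\tau-4)}-3r .$$

The right-hand side is positive by (24).

*Step 3: $F_{y_a}>0$ on $[0,X_0]$.* From (17), $J_0\ge X/2-g$ and $R_0\ge-gX$. Hence

$$J\ge X/2-g-gTX+T^2X^2\ge X/2-g-g^2/4 .$$

It follows that $X_0\le\frac32g^2$ and $y_aX_0\le2\rho^2<1$. Convexity of $J$ gives $-J\ge\tau g\lambda(1-X/X_0)$ on $[0,X_0]$. Thus $F_{y_a}\ge\tau G$ there, where

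$$G(X)=\frac{g\lambda(1-y_aX)(1-X/X_0)-R(X)}{X}$$

is an affine function. By (26), $G(X_0)>0$ and

$$\frac{G(0)}{g\lambda}\ge\frac{p}{g\lambda}-\frac1{X_*}-y_a .$$

If $T\le\frac12$, then $p/(g\lambda)>b/\lambda\ge\frac7{12}$, whereas $1/X_*+y_a<\frac7{12}$. If $T>\frac12$, then (20) and (21) give

$$\frac{p}{g\lambda}-\frac1{X_*}>\frac r\lambda\ge\frac76\rho\ge\frac73\delta>y_a .$$

In either case $G(0)>0$, so $G>0$ on $[0,X_0]$.

*Step 4: choice of $y$.* Let $\mathcal Y_-$ be the set of $y\in[y_a,y_b]$ for which $F_y\le0$ somewhere on $[0,X_0]$. Define $\mathcal Y_+$ in the same way for $[X_0,\infty)$. By Step 1 these sets are closed and disjoint. By Steps 2 and 3, neither is the whole interval. Since $[y_a,y_b]$ is connected, they do not cover it. Their complement is relatively open, so it contains some $y<\tau^2/4$. For this $y$, $F_y>0$ on $[0,\infty)$.

We have $R(0)>0$, and $XF_y$ has higher degree than $R$. Hence, for small $\epsilon>0$,

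$$\Phi(X):=XF_y(X)+\epsilon R(X)=(yX-1)J(X)-(\tau-\epsilon)R(X)$$

is positive on $[0,\infty)$, and also $\tau-\epsilon>2\sqrt y$. The last inequality gives a factorisation

$$1+(\tau-\epsilon)s+ys^2=(1+\alpha s)(1+\beta s)$$

with real $\alpha,\beta>0$. For these constants, (16) yields

$$\operatorname{Re}H(j\nu)=\frac{X\,\Phi(X)}{|\chi_T(j\nu)|^2}.$$

As polynomials in $X$, $(1+X)\Phi(X)$ and $|\chi_T(j\nu)|^2$ have the same degree, and both are positive on $[0,\infty)$. Their ratio therefore has a positive lower bound $c$. This is (11), and P2 is proved.

## References

1. M. Arcak and P. Kokotović. Nonlinear observers: a circle criterion design and robustness analysis. *Automatica*, 37, 2001.
2. B. Armstrong and B. Amin. PID control in the presence of static friction: a comparison of algebraic and describing function analysis. *Automatica*, 32, 1996.
3. N. E. Barabanov. On the Kalman problem. *Siberian Mathematical Journal*, 29, 1988.
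4. J. Bernat and J. Llibre. Counterexample to Kalman and Markus–Yamabe conjectures in dimension larger than 3. *Dynamics of Continuous, Discrete and Impulsive Systems*, 2, 1996.
5. A. Bisoffi, M. Da Lio, A. R. Teel and L. Zaccarian. Global asymptotic stability of a PID control system with Coulomb friction. *IEEE Transactions on Automatic Control*, 63, 2018. arXiv:1609.09103.
6. R. W. Brockett and J. L. Willems. Frequency domain stability criteria, Parts I and II. *IEEE Transactions on Automatic Control*, 10, 1965.
7. A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.
8. R. E. Fitts. Two counterexamples to Aizerman's conjecture. *IEEE Transactions on Automatic Control*, 11, 1966.
9. Z. Gao. Scaling and bandwidth-parameterization based controller tuning. *American Control Conference*, 2003.
10. J. Han. From PID to active disturbance rejection control. *IEEE Transactions on Industrial Electronics*, 56, 2009.
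11. G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*. Cambridge University Press, 2nd edition, 1952.
12. P. Naslin. *Essentials of Optimal Control*. Iliffe, 1968.
13. R. P. O'Shea. An improved frequency time domain stability criterion for autonomous continuous systems. *IEEE Transactions on Automatic Control*, 12, 1967.
14. R. Patelski and D. Pazderski. Tracking control for a cascade perturbed control system using the active disturbance rejection paradigm. arXiv:2002.01360, 2020.
15. M. Piao, Y. Wang, Y. Zhou, M. Sun, X. Zhang and Z. Chen. Analysis of friction induced vibration under the active disturbance rejection control framework. *Chinese Journal of Theoretical and Applied Mechanics*, 52(5):1485–1497, 2020.
16. M. Ruderman. Stick-slip and convergence of feedback-controlled systems with Coulomb friction. arXiv:2006.08977, 2020.
17. G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 6, 1968.
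18. C. Zhao, J. Zhu and L. Guo. Necessary and sufficient criteria for global PID regulation of nonlinear uncertain systems. arXiv:2610.32703, 2026.
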